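# Minimax MMD Generalisation Error under Measurement Error without the Bounded Operator Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression fitted to mismeasured covariates can be scored by the Maximum Mean Discrepancy (MMD) between the true joint law and the law obtained by attaching the fitted conditional distribution to the true covariate. Dellaporta and Damoulas bound this error when the model has a bounded conditional mean operator. With RBF kernels that assumption fails even for sigmoid regression. We find the minimax rates without it, for an RBF kernel on the covariates, arbitrary joint laws, and procedures that may return any conditional distribution.

For a known, regular Classical error law, the rate is $n^{-1/(2\beta+1)}$ in every dimension if the error is ordinary smooth of order $\beta>1$, and $(\log n)^{-1/\beta}$ if it is supersmooth of order $\beta$. Yet for ordinary smooth or small Gaussian errors, the joint law itself is estimable in the same MMD at rate $n^{-1/2}$. If the Classical error law is only known to lie within MMD $\varepsilon$ of a given Gaussian, the rate is $\{\log\min(n,1/\varepsilon)\}^{-1/2}$. If the error law lies within MMD $\varepsilon$ of the point mass at zero, the rate is $n^{-1/2}+\varepsilon^{1/3}$ for both Berkson and Classical errors, whereas the operator assumption gives $n^{-1/2}+\varepsilon^{1/2}$. The lower bounds also hold for the excess error over a possibly misspecified logistic model with one covariate and unrestricted coefficients.

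## 1 Introduction

When a covariate is recorded with measurement error (ME), interest usually lies in how the response depends on the covariate that was not seen. A dose-response curve fitted to noisy exposure readings, for instance, is meant to be applied to true exposures. Dellaporta and Damoulas (2023) score such a fit accordingly. They feed true covariates to the fitted model and measure the MMD between the resulting joint law and the real one.

Their bounds contain a term of order $n^{-1/2}$, which they prove unavoidable. They also contain terms due to the ME that do not vanish with $n$, and a constant $\Lambda$ that bounds the conditional mean operators of the model. For common nonlinear models $\Lambda$ is infinite.

Our aim is to find the best bounds that do not involve $\Lambda$. One might expect little to be lost, since the MMD with an RBF kernel barely registers the high frequencies that ME destroys. We show instead that Classical Gaussian error with any fixed, known variance slows the optimal rate from $n^{-1/2}$ to $(\log n)^{-1/2}$. We also find the exact rates for ordinary smooth errors and for two forms of misspecification of the error law. A single two-point inequality gives the ME terms in all the lower bounds, and a single one-pass algorithm attains them.

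### 1.1 Paper outline

Section 1.3 describes the error models and related work. Section 2 recalls the existing bounds and examines the operator assumption. Section 3 presents the algorithm, and Section 4 states the minimax rates and their consequences. Proofs are in the Appendix.

### 1.2 Notation

Covariates lie in $\mathbb R^d$ and are measured in units of the kernel lengthscale, so that $k_X(x,x')=e^{-|x-x'|^2/2}$. Responses lie in a measurable space $\mathcal Y$ with kernel $k_Y$, and $k=k_X\otimes k_Y$. The reproducing kernel Hilbert spaces are $\mathcal H_X$, $\mathcal H_Y$ and $\mathcal H_k=\mathcal H_X\otimes\mathcal H_Y$, with feature maps $\phi_X,\phi_Y$.

We write $P_X\times Q$ for the joint law with marginal $P_X$ and Markov kernel $Q$. For a signed measure or integrable function $\mu$, $\|\mu\|_1$ is its total variation norm and $\widehat\mu(\xi)=\int e^{i\xi\cdot x}\mu(dx)$. The constant $C$ may change from line to line, and $\asymp$ means equality up to constant factors.

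### 1.3 Berkson and Classical Measurement Error

We observe independent pairs $(w_i,y_i)_{i=1}^n$. The response depends only on the true covariate $X$, and the error $N$ has law $F_N^0$.

- **Berkson:** $X=W+N$ with fixed design points $w_i$. The target is $P^0=P_X^0\times P^0_{Y|X}$, where $P_X^0=\frac1n\sum_i\delta_{w_i}*F_N^0$.
- **Classical:** $W=X+N$, where $(X,Y)\sim P^0$ is independent of $N$.

**MMD methods for ME.** Alquier and Gerber (2024) introduced the operator assumption for MMD regression without ME, and Dellaporta and Damoulas (2023) carried it over to ME. Chen et al. (2025) use the responses to impute the latent covariates, and prove generalisation bounds and consistency. Vashistha et al. (2026) obtain root-$n$ inference for a known error law and a correctly specified parametric latent model. Farahi and Vashistha (2026) use an audit sample. The minimax lower bounds for MMD estimation of Tolstikhin et al. (2017) and Cribeiro-Ramallo et al. (2026) concern error-free data and have order $n^{-1/2}$.

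**Deconvolution.** We use the deconvolution kernel of Stefanski and Carroll (1990). From Fan (1991) we take the device of hiding a high-frequency perturbation under a heavy-tailed density. Fan and Truong (1993) give rates for smooth regression functions, and Meister (2004) studies misspecified error densities.

Our rates for a known error law agree with those for deconvolution on the line in the Wasserstein distance $W_1$ (Dedecker and Michel, 2013; Dedecker et al., 2015). Those results do not imply ours. The MMD is weak enough to permit root-$n$ deconvolution, and the ordinary smooth Wasserstein rates depend on the dimension.

**Indistinguishable models.** A small value of our loss is a form of outcome indistinguishability (Dwork et al., 2021). Without ME, root-$n$ guarantees of this type need no model assumption (Vovk, 2007; Dwork et al., 2024; Farina and Perdomo, 2026). Our algorithm belongs to the same family as those methods and kernel herding (Chen et al., 2010), and rests on the argument of Blackwell (1956). The new step is to control its variance after deconvolution.

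## 2 Generalisation Error and the Operator Assumption

For a Markov kernel $Q$ let $m_Q(x)=\int\phi_Y(y)\,Q(x,dy)$. The loss is

$$
L(P,Q):=\operatorname{MMD}_k(P,P_X\times Q)=\big\|\mathbb E_P\big[\phi_X(X)\otimes\{\phi_Y(Y)-m_Q(X)\}\big]\big\|.
$$

We write $L(P,m)$ for the right-hand side with any $\mathcal H_Y$-valued function $m$ in place of $m_Q$. Relative to a model $\{Q_\theta\}$, the generalisation error of an estimate $\widehat Q$ is

$$
\mathbb E\,L(P^0,\widehat Q)-\inf_\theta L(P^0,Q_\theta).\tag{1}
$$

The *operator assumption* requires $m_{Q_\theta}(x)=\mathcal C_\theta\phi_X(x)$ for linear operators with $\Lambda:=\sup_\theta\|\mathcal C_\theta\|<\infty$. Under it, Theorems 4.1 and 4.2 of Dellaporta and Damoulas (2023), with Dirichlet process concentration zero, bound (1) by

$$
C(1+\Lambda)\big\{n^{-1/2}+\operatorname{MMD}_{k_X}(F_N^0,\delta_0)^{1/2}\big\}.\tag{2}
$$

A positive concentration trades the second term against a variance term and terms linear in the MMD error of the prior.

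The assumption forces $x\mapsto\langle m_{Q_\theta}(x),v\rangle$ to lie in $\mathcal H_X$, and hence to vanish at infinity, for every $v\in\mathcal H_Y$. Consider the sigmoid model used in their experiments,

$$
Q_\theta(x,\cdot)=\mathcal N\big((1+e^{-\theta_1-\theta_2x})^{-1},\sigma_E^2\big),\qquad\theta\in\mathbb R^2,\tag{3}
$$

with an RBF kernel $k_Y$. Taking $v=\phi_Y(0)$ gives a function bounded away from zero, so the assumption fails. It also fails for logistic regression, where the two limits at infinity differ. Ikeda et al. (2019) prove a related rigidity theorem for composition operators.

Without the assumption, estimators confined to the model need not be uniformly consistent, even when the model is correct.

**Proposition 1 (Classical).** *Let $d=1$, let $k_Y$ be an RBF kernel on $\mathbb R$, and let $F_N^0$ be known and have a density. There is $c_0>0$, depending only on $k_Y$ and $\sigma_E$, such that in model (3), for every $n$,*

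$$
\inf_{\widehat\theta}\ \sup_{P_X^0,\,\theta}\ \mathbb E\,L(P_X^0\times Q_\theta,\,Q_{\widehat\theta})\ge c_0 .
$$

We therefore allow a procedure to return any Markov kernel, and to be randomised. Our lower bounds then apply in particular to draws from any posterior on any model.

## 3 Methodology

Let $M\subset\mathcal H_Y$ be the closed convex hull of $\phi_Y(\mathcal Y)$, and let $\Pi$ be the nearest-point projection onto $M$. For $S\in\mathcal H_k$ define $S(x)\in\mathcal H_Y$ by $\langle S(x),v\rangle=\langle S,\phi_X(x)\otimes v\rangle$. For a bandwidth $h\in(0,1]$ put

$$
p_S(x)=\Pi\Big(\frac{S(x)}{h\|S\|}\Big),\qquad G_S(x,y)=\phi_X(x)\otimes\{\phi_Y(y)-p_S(x)\},
$$

with $0/0=0$. Here $S$ will be the accumulated residual, and $p_S$ is a prediction chosen so that the next residual points very little in the direction of $S$.

Fix a probability density $\rho$ on $\mathbb R^d$ whose Fourier transform is smooth and supported in the unit ball. The normalised square of a suitable band-limited Schwartz function will do. Let $\rho_h=h^{-d}\rho(\cdot/h)$. Given a working error law $F_N$ with smooth, nowhere vanishing characteristic function, define the real Schwartz function $K$ by

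$$
\widehat K(\xi)=\widehat\rho(h\xi)/\widehat F_N(\xi).
$$

Then $K*F_N=\rho_h$ and $\int K=1$.

> **Algorithm 1.** Input: $(w_t,y_t)_{t=1}^n$, $F_N$, $h$. Set $S_0=0$.
>
> 1. For $t=1,\dots,n$, set $Z_t=\int G_{S_{t-1}}(w_t+u,y_t)K(u)\,du$ and $S_t=S_{t-1}+Z_t$.
> 2. Set $\bar m(x)=\frac1n\sum_{t=1}^n\int p_{S_{t-1}}(x+u)\rho_h(u)\,du$.
> 3. Return a Markov kernel $\widehat Q$ with $\sup_x\|m_{\widehat Q}(x)-\bar m(x)\|\le n^{-1/2}$.

Step 3 is possible when $\mathcal H_Y$ is separable, because $\bar m(x)\in M$. List countably many finitely supported laws whose embeddings are dense in $M$, and at each $x$ take the first one that is close enough. For binary responses $\Pi$ is clipping to a segment. For general responses we make no claim about computational cost.

## 4 Minimax Generalisation Error

### 4.1 Target Distribution & Assumptions

For a class $\mathcal F$ of error laws define

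$$
R_n(\mathcal F)=\inf_{\widehat Q}\ \sup_{P^0,\ F_N^0\in\mathcal F}\ \mathbb E\,L(P^0,\widehat Q).
$$

In the Classical case $P^0$ ranges over all joint laws. In the Berkson case the supremum is over all designs and all conditional laws. An upper bound on $\mathbb E\,L(P^0,\widehat Q)$ also bounds (1) for every model.

The first assumption is in force throughout.

**Assumption 1.** The kernel $k_Y$ is measurable and not constant, $|k_Y|\le1$, and $\mathcal H_Y$ is separable.

**Assumption 2.** $F_N^0$ is the law of $\sigma N_0$, where $0<\sigma\le1$. The vector $N_0$ has a density $f_N$ with $\|f_N(\cdot+u)-f_N\|_1\le C|u|$, and a smooth, nowhere vanishing characteristic function $\varphi$. One of the following holds for all multi-indices $\alpha$.

- **Ordinary smooth (OS).** For some $\beta>1$, $|\partial^\alpha(1/\varphi)(\xi)|\le C_\alpha(1+|\xi|)^{\beta-|\alpha|}$. Moreover $|\varphi(tu_0)|\le C|t|^{-\beta}$ for some unit vector $u_0$ and all $t\neq0$.
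- **Supersmooth (SS).** For some $\beta,b_1,b_2>0$, $|\partial^\alpha\varphi(\xi)|\le C_\alpha e^{-b_1|\xi|^\beta}$ and $|\partial^\alpha(1/\varphi)(\xi)|\le C_\alpha e^{b_2|\xi|^\beta}$.

Gaussian errors are SS with $\beta=2$. Gamma errors with shape $\beta>1$ are OS. The Laplace law, with $\varphi=(1+|\xi|^2)^{-1}$, is OS with $\beta=2$ in every dimension, and independent Laplace coordinates give $\beta=2d$. For a fixed error law one may take $\sigma=1$.

### 4.2 Main results

We begin with a known error law.

**Theorem 1 (Classical).** *Under Assumption 2, let $\bar n=3+n\sigma^2$. Then, for all $n\ge1$ and $0<\sigma\le1$,*

$$
R_n(\{F_N^0\})\asymp\frac1{\sqrt n}+\frac{\sigma}{\omega_n},\qquad
\omega_n=\begin{cases}\bar n^{1/(2\beta+1)}&\text{(OS)},\\ (\log\bar n)^{1/\beta}&\text{(SS)}.\end{cases}
$$

*The constants depend only on $d$, $k_Y$ and $f_N$.*

The reason for the lower bound is simple. Suppose that a binary response switches from 0 to 1 between two covariate values at distance $2a$. A fitted model that smooths out the switch misses the covariance of $X$ and $Y$ by order $a$. A model that keeps the switch is sensitive to which side of it the true covariates lie on. If mass $a$ can cross the switch without being detected, such a model misses the mean of $Y$ by order $a$. The MMD registers both errors.

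We next allow the error law to be misspecified. Let $\mathcal B(F_N,\varepsilon)$ be the set of laws $F_N^0$ with $\operatorname{MMD}_{k_X}(F_N^0,F_N)\le\varepsilon$.

**Theorem 2 (Classical).** *Let $F_N=\mathcal N(0,\sigma^2I)$ with $\sigma>0$ fixed. For all $n\ge1$ and $0<\varepsilon\le1$,*

$$
R_n(\mathcal B(F_N,\varepsilon))\asymp\big\{\log\big(3+\min(n,1/\varepsilon)\big)\big\}^{-1/2}.
$$

*The constants depend only on $d$, $k_Y$ and $\sigma$.*

So even with unlimited data, no bound by a power of the misspecification is possible. The last theorem concerns the deviation of the error from zero.

**Theorem 3 (Berkson and Classical).** *In both error models, for all $n\ge1$ and $0\le\varepsilon\le1$,*

$$
R_n(\mathcal B(\delta_0,\varepsilon))\asymp n^{-1/2}+\varepsilon^{1/3}.
$$

*The constants depend only on $d$ and $k_Y$. The lower bound uses only errors of mean zero.*

Without ME, the operator assumption is thus unnecessary for the root-$n$ rate. With ME, the exponent $1/2$ in (2) must be replaced by $1/3$.

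### 4.3 Special cases

For Gaussian or Laplace errors of scale $\sigma\le1$, and fixed $\Lambda$, the non-vanishing term in (2) has order $\sigma$. Table 1 shows how far that term can be changed in a bound free of $\Lambda$.

**Table 1.** Terms added to $n^{-1/2}$.

| Error law | Bound (2), $\Lambda$ fixed | Minimax, no operator assumption |
|---|---|---|
| Classical, known Gaussian | $\sigma$ | $\sigma\{\log(3+n\sigma^2)\}^{-1/2}$ |
| Classical, known Laplace | $\sigma$ | $\sigma(3+n\sigma^2)^{-1/5}$ |
| Berkson or Classical, in $\mathcal B(\delta_0,\varepsilon)$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/3}$ |

The lower bounds persist when the procedure only has to compete with a small model.

**Corollary 1.** *Let $\mathcal Y=\{0,1\}$. The lower bounds of Theorems 1–3 hold for the generalisation error (1), for all procedures, in each of the following cases.*

*(a) $d=1$ and the model is logistic regression with unrestricted intercept and slope.*

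*(b) $k_Y(y,y')=yy'$ and the model is a suitable finite one, depending on $n$ and $\mathcal F$, with $\Lambda<\infty$.*

The true laws used here need not belong to the model. In (b), $\Lambda$ is not bounded uniformly, so there is no conflict with (2).

Finally, the slow rates do not come from any difficulty in estimating $P^0$.

**Proposition 2 (Classical).** *Suppose that $F_N^0$ is known, and is either OS or $\mathcal N(0,\sigma^2I)$ with $\sigma^2<1/2$. Then some estimated probability measure $P^\dagger$ satisfies $\sup_{P^0}\mathbb E\operatorname{MMD}_k(P^0,P^\dagger)\le Cn^{-1/2}$.*

For such Gaussian errors, $O(\delta^{-2})$ observations determine the joint law to accuracy $\delta$. A conditional distribution that reproduces this law to the same accuracy, in the same metric, requires $\exp\{\Theta(\delta^{-2})\}$ observations.

## 5 Conclusion

We have determined the minimax MMD generalisation error without the operator assumption in three settings: a known Classical error law, a misspecified Gaussian Classical error law, and small Berkson or Classical errors of unknown law. In each, the obstruction is that a fitted conditional law must be evaluated at covariates whose distribution is only known at low frequencies.

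Our upper bounds use estimates outside any given parametric model, and the bandwidths in Theorems 2 and 3 depend on $\varepsilon$. We have not treated adaptation to $\varepsilon$, ordinary smooth errors with $\beta\le1$, or Berkson errors near a non-degenerate working law.

# Appendix

## A Outline

Section B proves the upper bounds, Section C the lower bounds, and Section D the remaining statements. We use the following standard facts about $k_X$.

- The first and second derivatives of $\phi_X$ along a unit vector have norms $1$ and $\sqrt3$.
- The functions $f_0(x)=e^{-|x|^2/2}$ and $f_i(x)=x_if_0(x)$, $1\le i\le d$, have norm one in $\mathcal H_X$.
- $\|g\|_{\mathcal H_X}^2=(2\pi)^{-3d/2}\int|\widehat g|^2e^{|\xi|^2/2}d\xi$, and $\operatorname{MMD}_{k_X}^2(F,F')=\int|\widehat F-\widehat{F'}|^2\,d\mathcal N(0,I)$.

## B Proofs of the upper bounds

### B.1 Analysis of Algorithm 1

The function $p_S$ is $1/h$-Lipschitz, which bounds its squared increments by $|u|^2/h^2$. Part (b) of the first lemma gains a factor $h$ on average. This gain gives the sharp ordinary smooth exponent.

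**Lemma 1.** *Let $S\in\mathcal H_k$.*

*(a) For all $x,y$, $\|G_S(x,y)\|\le2$ and $\langle S,G_S(x,y)\rangle\le h\|S\|/4$.*

*(b) If $W$ has a density $q$ with $\|q(\cdot+u)-q\|_1\le b_0|u|$ for all $u$, then*

$$
\mathbb E\|p_S(W+u)-p_S(W)\|^2\le(\sqrt3+b_0)|u|^2/h .
$$

*Proof.* We may assume $S\ne0$. Write $g(x)=S(x)/\|S\|$ and $p=p_S$.

(a) The set $M$ lies in the unit ball, which gives the first bound. For $v\in M$, the projection satisfies $\langle g/h-p,\,v-p\rangle\le0$. Hence

$$
\langle g,v-p\rangle\le h\langle p,v-p\rangle\le h(\|p\|-\|p\|^2)\le h/4 .
$$

Take $v=\phi_Y(y)$.

(b) Let $\nabla_ug(x)=g(x+u)-g(x)$. Then $\|\nabla_ug\|\le|u|$ and $\|\nabla_ug(x)-\nabla_ug(x-u)\|\le\sqrt3|u|^2$. Add the projection inequality at $x$, with $v=p(x+u)$, to the one at $x+u$, with $v=p(x)$. This gives $h\|\nabla_up\|^2\le\langle\nabla_ug,\nabla_up\rangle$. Integrating against $q$ and changing variables,

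$$
h\,\mathbb E\|\nabla_up(W)\|^2\le\int\big\langle q(x-u)\nabla_ug(x-u)-q(x)\nabla_ug(x),\,p(x)\big\rangle\,dx\le(\sqrt3+b_0)|u|^2.\qquad\square
$$

**Lemma 2 (Classical).** *Let $b=\|K*F_N^0-\rho_h\|_1$ and $V=\sup_S\mathbb E\|\int G_S(W+u,Y)K(u)\,du\|^2$. Then*

$$
\mathbb E\,L(P^0,\bar m)\le Ch+4b+2\sqrt{V/n}.
$$

*Proof.* Let $\mathbb E_{t-1}$ condition on the first $t-1$ observations, and put

$$
r_t=\iint G_{S_{t-1}}(x+u,y)\,\rho_h(u)\,du\,P^0(dx,dy).
$$

Since $N$ is independent of $(X,Y)$, $\mathbb E_{t-1}Z_t$ is the same integral with $K*F_N^0$ in place of $\rho_h$. Lemma 1(a) therefore gives

$$
\|\mathbb E_{t-1}Z_t-r_t\|\le2b,\qquad\langle S_{t-1},\mathbb E_{t-1}Z_t\rangle\le h'\|S_{t-1}\|,\qquad h':=h/4+2b .
$$

So $s_t=(\mathbb E\|S_t\|^2)^{1/2}$ satisfies $s_t^2\le(s_{t-1}+h')^2+V$. By induction, $s_t\le h't+\sqrt{Vt}$.

The martingale $\sum_{t\le n}(Z_t-\mathbb E_{t-1}Z_t)$ has second moment at most $nV$. Hence

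$$
\mathbb E\Big\|\frac1n\sum_tr_t\Big\|\le h'+2b+2\sqrt{V/n}.
$$

In $\frac1n\sum_tr_t$, replace the factor $\phi_X(x+u)$ by $\phi_X(x)$. This changes the vector by at most $2h\int|u|\rho(u)\,du$, and the new vector has norm $L(P^0,\bar m)$. $\square$

Step 3 of the algorithm adds at most $n^{-1/2}$ to the loss, so it suffices to bound $\mathbb E\,L(P^0,\bar m)$.

### B.2 Upper bound in Theorem 1 (Classical)

Take $F_N=F_N^0$ and $h=\sigma/\omega$ with $\omega\ge1$. Then $b=0$ and $K=\sigma^{-d}K^\omega(\cdot/\sigma)$, where $\widehat{K^\omega}(\xi)=\widehat\rho(\xi/\omega)/\varphi(\xi)$.

The density of $W$ satisfies Lemma 1(b) with $b_0=C/\sigma$, whatever $P_X^0$ is. Also

$$
\|G_S(w+u,y)-G_S(w,y)\|\le2|u|+\|\nabla_up_S(w)\|.
$$

Since $\int K=1$, Minkowski's inequality gives

$$
\sqrt V\le2+\frac C{\sqrt{h\sigma}}\int|u||K(u)|\,du=2+C\sqrt\omega\int|u||K^\omega(u)|\,du.\tag{4}
$$

We use the following consequence of integration by parts. Suppose that $\widehat g$ is smooth and supported in $\{|\xi|\le2r\}$, and that $|\partial^\alpha\widehat g|\le Ar^{-|\alpha|}$ for $|\alpha|\le d+2$. Then $|g(u)|\le CAr^d(1+r|u|)^{-d-2}$, so

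$$
\|g\|_1\le CA,\qquad\int|u||g(u)|\,du\le CA/r.\tag{5}
$$

*Case OS.* Split $\widehat{K^\omega}$ by a smooth dyadic partition of unity into a piece on $|\xi|\le2$ and pieces on $2^{j-1}\le|\xi|\le2^{j+1}$, for $j\ge1$ with $2^{j-1}\le\omega$. The $j$th piece satisfies (5) with $r=2^j$ and $A=C2^{j\beta}$. As $\beta>1$, summing gives $\int|u||K^\omega|\le C\omega^{\beta-1}$. With $\omega=\omega_n$, (4) yields $\sqrt V\le C\omega_n^{\beta-1/2}=C\sqrt{\bar n}/\omega_n$.

*Case SS.* Apply (5) with $r=\omega$ and $A=C\omega^{d+2}e^{b_2\omega^\beta}$ to get

$$
\int(1+|u|)|K^\omega(u)|\,du\le Ce^{2b_2\omega^\beta}.\tag{6}
$$

Take $\omega=\max\{1,(\log\bar n/(8b_2))^{1/\beta}\}\asymp\omega_n$. Then $\sqrt V\le C\sqrt\omega\,\bar n^{1/4}\le C\sqrt{\bar n}/\omega_n$.

In both cases $h+\sqrt{V/n}\le C(n^{-1/2}+\sigma/\omega_n)$, and Lemma 2 completes the proof. $\square$

### B.3 Upper bound in Theorem 2 (Classical)

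Use the Gaussian working law $F_N$ and $h=1/\omega$, with $\omega\ge1$. By (6), $\int(1+|u|)|K|\le Ce^{C\omega^2}$. In particular $\sqrt V\le2\|K\|_1\le Ce^{C\omega^2}$.

It remains to bound $b=\|g\|_1$, where $g=K*(F_N^0-F_N)$. Since $\widehat K$ is supported in $|\xi|\le\omega$, Plancherel's identity gives $\|g\|_{L^2}\le Ce^{C\omega^2}\varepsilon$.

For $r\ge1$, the function $f_0(\cdot/r)$ has squared norm $r^{2d}(2r^2-1)^{-d/2}\le r^d$ in $\mathcal H_X$. Therefore

$$
F_N^0(|u|>r)\le C\int\{1-f_0(u/r)\}\,F_N^0(du)\le C(r^{-2}+r^{d/2}\varepsilon),
$$

and the same bound holds for $F_N$. Use Cauchy–Schwarz on $|x|\le2r$ and these tail bounds outside:

$$
b\le Cr^{d/2}\|g\|_{L^2}+\|K\|_1(F_N^0+F_N)(|u|>r)+2\int_{|u|>r}|K|\le Ce^{C\omega^2}(r^{d/2}\varepsilon+r^{-1}).
$$

Choose $r=\varepsilon^{-2/(d+2)}$. Lemma 2 then bounds the risk by

$$
C/\omega+Ce^{C\omega^2}\big(\varepsilon^{2/(d+2)}+n^{-1/2}\big).
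$$

Take $\omega^2=\max\{1,\,c_1\log(3+\min(n,1/\varepsilon))\}$ with $c_1>0$ small. $\square$

### B.4 Upper bound in Theorem 3 (Berkson and Classical)

Take $F_N=\delta_0$, so that $K=\rho_h$.

- In the Classical case, run the algorithm on the data, and let $P'$ be the law of $(W,Y)$.
- In the Berkson case, let $P'$ be the empirical law of the data, and run the algorithm on $n$ independent draws from $P'$.

In both cases the input is an error-free sample from $P'$. Lemma 2, with $b=0$ and $V\le4$, gives $\mathbb E\,L(P',\bar m)\le Ch+4n^{-1/2}$.

One of the covariate marginals of $P^0$ and $P'$ is the convolution of the other with $F_N^0$. With $\Psi=\phi_X\otimes\bar m$, it follows that

$$
L(P^0,\bar m)\le L(P',\bar m)+\operatorname{MMD}_k(P^0,P')+\sup_x\Big\|\int\Psi(x+u)F_N^0(du)-\Psi(x)\Big\|.\tag{7}
$$

Testing $F_N^0-\delta_0$ against $f_0,\dots,f_d$ gives $\mathbb E\{1-f_0(N)\}\le\varepsilon$ and $|\mathbb Ef_i(N)|\le\varepsilon$ for $i\ge1$. In particular $\mathbb E\|\phi_X(X)-\phi_X(W)\|^2\le2\varepsilon$. So the middle term of (7) has expectation at most $\sqrt{2\varepsilon}+n^{-1/2}$, where $n^{-1/2}$ accounts for sampling in the Berkson case.

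Since $\bar m$ is a bounded function smoothed by $\rho_h$, the derivatives of $\Psi$ of order at most two are bounded by $Ch^{-2}$. Taylor's theorem for $|u|\le1$, and boundedness for $|u|>1$, give

$$
\Big\|\Psi(x+u)-\Psi(x)-\sum_{i=1}^df_i(u)\,\partial_i\Psi(x)\Big\|\le Ch^{-2}\{1-f_0(u)\}.
$$

The last term of (7) is therefore at most $C\varepsilon/h^2$. The resulting trade-off $h+\varepsilon/h^2$ is familiar from smoothing inequalities for probability metrics (Zolotarev, 1976). Take $h=\max(\varepsilon^{1/3},n^{-1/2})$. $\square$

## C Proofs of the lower bounds

### C.1 Reduction to two binary laws

For a law $P$ of $(X,B)\in\mathbb R^d\times\{0,1\}$ and a measurable $m:\mathbb R^d\to[0,1]$, put

$$
\ell(P,m)=\big\|\mathbb E_P[\{B-m(X)\}\phi_X(X)]\big\|.
$$

By Assumption 1, some $v\in\mathcal H_Y$ of norm one has $\kappa:=\sup v-\inf v>0$. Let $\tilde v=(v-\inf v)/\kappa$. Given $\delta\in(0,1/2)$, choose $y_0,y_1$ with $\tilde v(y_0)\le\delta$ and $\tilde v(y_1)\ge1-\delta$, and set $Y=y_B$.

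Any kernel $Q$ defines $m(x)=\int\tilde v\,dQ(x,\cdot)\in[0,1]$. Testing against $g\otimes v$ with $\|g\|_{\mathcal H_X}\le1$ shows that the loss of $Q$ is at least $\kappa\{\ell(P,m)-\delta\}$. As $\delta$ is arbitrary, it suffices to prove the lower bounds for $\ell$.

We use Le Cam's two-point argument. Suppose that $\ell(P_0,m)+\ell(P_1,m)\ge r$ for every $m$, and that the two laws of the data differ by at most $1$ in $\|\cdot\|_1$. Integrating against their minimum shows that every procedure has risk at least $r/4$ under one of them. For i.i.d. data, the second condition holds if the $\chi^2$ divergence for one observation is at most $1/(2n)$.

Taking $X=0$, and $B$ Bernoulli with parameter $1/2$ or $1/2+1/(4\sqrt n)$, gives the terms $n^{-1/2}$ in Theorems 1 and 3.

The other terms come from the next lemma. Write $x=(x_1,x')$, and define

$$
s(P)=\mathbb E_P\big[\,|X_1|\,;\ B\ne\mathbf 1\{X_1>0\}\big].
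$$

**Lemma 3.** *Let $a,\pi\in(0,1)$ and let $\lambda$ be a law on $\mathbb R^{d-1}$. Put $\lambda_\pm=\delta_{\pm a}\otimes\lambda$ and $\gamma=\int f_0\,d\lambda_+$. Suppose that:*

1. *$P_0\ge\pi(\lambda_+\otimes\delta_1+\lambda_-\otimes\delta_0)$;*
2. *$s(P_0)$ and $s(P_1)$ are at most $\pi\gamma a/16$;*
3. *$\|P_{1,X}-P_{0,X}-a(\lambda_+-\lambda_-)\|_1+|\mathbb E_{P_1}[Bf_0(X)]-\mathbb E_{P_0}[Bf_0(X)]|\le\gamma a/4$.*

*Then $\ell(P_0,m)+\ell(P_1,m)\ge\pi\gamma a/4$ for every $m$.*

*Proof.* Let $J=\gamma^{-1}\int f_0m\,d(\lambda_+-\lambda_-)$, which measures the jump of $m$ between $-a$ and $a$.

The quantity $f_1(X)\{B-m(X)\}$ is non-negative when $B=\mathbf 1\{X_1>0\}$, and is at least $-|X_1|$ otherwise. By conditions 1 and 2,

$$
\ell(P_0,m)\ge\mathbb E_{P_0}[f_1(B-m)]\ge\pi\gamma a(1-J)-\pi\gamma a/16 .
$$

By condition 3,

$$
\ell(P_0,m)+\ell(P_1,m)\ge\mathbb E_{P_0}[f_0(B-m)]-\mathbb E_{P_1}[f_0(B-m)]\ge\gamma aJ-\gamma a/4 .
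$$

Use the first inequality if $J\le1/2$, and the second otherwise. $\square$

### C.2 Moving mass without being detected

Under Assumption 2 we may rotate and reflect coordinates, since $k_X$ is invariant. We arrange that the first coordinate of $N_0$ is positive with positive probability and, in case OS, that $u_0$ spans the first axis. Let $\rho'$ be the marginal of $\rho$ on the last $d-1$ coordinates. This factor is omitted when $d=1$.

Fix a smooth even function $\chi$ on $\mathbb R$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\check\chi$ be its inverse Fourier transform. For $\tau\in(0,1)$ and $\omega\ge1$ put

$$
\tilde a=\tau/\omega,\qquad\psi=(\delta_{\tilde a}-\delta_{-\tilde a})*\omega\check\chi(\omega\,\cdot),\qquad\Delta=\delta_{\tilde a}-\delta_{-\tilde a}-\psi .
$$

The signed measure $\Delta$ has total mass zero. It moves unit mass from $-\tilde a$ to $\tilde a$, and the small correction $\psi$ cancels the low frequencies of this move.

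**Lemma 4.** *With constants independent of $\tau$ and $\omega$, we have $\|\psi\|_1\le C\tau$ and $\int|t||\psi(t)|\,dt\le C\tilde a$. For $\omega$ larger than a constant, the density of $(\Delta\otimes\rho')*f_N$ is bounded in absolute value by*

$$
C\eta_\omega(1+\omega|w_1|+|w'|)^{-d-2},\qquad
\eta_\omega=\begin{cases}\omega^{1-\beta}&\text{(OS)},\\ e^{-b_1\omega^\beta/2}&\text{(SS)}.\end{cases}
$$

*Proof.* The first two bounds follow from $\psi(t)=-\int_{-\tilde a}^{\tilde a}\omega^2\check\chi'(\omega(t+z))\,dz$.

The density in question is $D(w_1-\tilde a,w')-D(w_1+\tilde a,w')$, where

$$
\widehat D(\xi)=\{1-\chi(\xi_1/\omega)\}\,\widehat\rho(0,\xi')\,\varphi(\xi).
$$

This function is supported in the region $|\xi_1|\ge\omega$, $|\xi'|\le1$.

In case OS, the mean value theorem gives $|1/\varphi(\xi)|\ge|\xi_1|^\beta/C-C|\xi_1|^{\beta-1}$ on that region. For large $\omega$ we thus have $|\varphi|\le C|\xi_1|^{-\beta}$ there. Differentiating the reciprocal of $1/\varphi$ then gives $|\partial^\alpha\varphi|\le C_\alpha|\xi_1|^{-\beta-|\alpha|}$ there. In case SS the required derivative bounds are assumed.

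In both cases Leibniz's rule gives $\|\partial^\alpha\widehat D\|_1\le C\eta_\omega\omega^{-\alpha_1}$ for $|\alpha|\le d+2$. Fourier inversion yields the stated bound for $D$. A shift by $\tilde a\le1/\omega$ changes only the constant. $\square$

### C.3 Lower bound in Theorem 1 (Classical)

Let $a=\sigma\tilde a\le\tau$. Choose $c_2$ so that $c_2\int(1+|x|)^{-d-2}dx=1/4$, and let

$$
\Gamma(dx)=c_2(1+|x|)^{-d-2}\Big(\mathbf 1\{x_1\le0\}+\frac{\tau^2}{\omega}\mathbf 1\{x_1>0\}\Big)dx .
$$

This background measure will hide the perturbation. It is made light on $x_1>0$ in order to keep $s(P_j)$ small.

Define $P_j$ through the law $\tilde P_j$ of $(X/\sigma,B)$:

$$
\begin{aligned}
\tilde P_0&=\tfrac14(\delta_{\tilde a}\otimes\rho')\otimes\delta_1+\big\{\pi'\,\delta_{-\tilde a}\otimes\rho'+\Gamma+a|\psi|\otimes\rho'\big\}\otimes\delta_0,\\
\tilde P_1&=\tilde P_0+a(\Delta\otimes\rho')\otimes\delta_0 .
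\end{aligned}
$$

Here $\pi'$ makes the total mass one. For small $\tau$ we have $\pi'\ge1/4\ge a$, so both are probability measures.

*Separation.* Apply Lemma 3 with $\pi=1/4$ and with $\lambda$ equal to $\rho'$ scaled by $\sigma$. Then $\gamma\ge\int e^{-(1+|z|^2)/2}\rho'(dz)$, which does not depend on $\tau$, $\sigma$ or $\omega$. Condition 1 holds by construction. By Lemma 4,

$$
s(P_j)\le C\sigma(\tau^2/\omega+a\tilde a)\le C\tau a .
$$

The left-hand side of condition 3 equals $a\|\psi\|_1\le C\tau a$. Fix $\tau$ small enough for conditions 2 and 3 to hold. The two losses then sum to at least a constant times $\sigma/\omega$.

*Closeness of the data.* The two laws of $(W/\sigma,B)$ agree on $\{B=1\}$. On $\{B=0\}$, the density under $P_0$ is $q_0\ge\Gamma*f_N$.

Choose $\delta,r>0$ such that, with positive probability, the first coordinate of $N_0$ exceeds $\delta$ and $|N_0|\le r$. Restricting the convolution to this event gives $1/q_0(w)\le C(1+|w|)^{d+2}$ for $w_1\le\delta$. For $w_1>\delta$ it gives the same bound with an extra factor $\omega$, and there $\omega\le\omega w_1/\delta$. Hence, for all $w$,

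$$
1/q_0(w)\le C(1+\omega|w_1|+|w'|)^{d+3}.
$$

By Lemma 4, the $\chi^2$ divergence for one observation is at most

$$
Ca^2\eta_\omega^2\int(1+\omega|w_1|+|w'|)^{-d-1}dw\le C\sigma^2\eta_\omega^2\,\omega^{-3}.
$$

This is $C\sigma^2\omega^{-2\beta-1}$ in case OS, and at most $C\sigma^2e^{-b_1\omega^\beta}$ in case SS. In both cases it is below $1/(2n)$ when $\omega=C_1\omega_n$ with $C_1$ large. Le Cam's argument gives a lower bound of order $\sigma/\omega_n$. $\square$

### C.4 A common construction for Theorems 2 and 3

Let $T=a$ with probability $\pi_0\in[1/200,1/100]$, and $T=-a$ otherwise. Covariates will lie on the first axis, which we identify with $\mathbb R$.

**Lemma 5.** *Let $(U_0,U_1)$ be independent of $T$, with marginal laws $A_0,A_1$. Suppose that*

$$
\Pr(U_j\ne0)\le C_0a,\qquad\mathbb E|U_j|\le C_0a^2,\qquad\|A_1-A_0-a(\delta_{2a}-\delta_0)\|_1\le a/10 .
$$

*Let $B$ be a binary variable equal to $\mathbf 1\{T>0\}$ on the event $U_0=U_1=0$. Let $P_j$ be the law of $(T+U_j,B)$. If $a$ is smaller than a constant depending on $C_0$, then Lemma 3 applies with $\pi=1/400$ and $\lambda=\delta_0$.*

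*Proof.* The event $U_0=U_1=0$ has probability at least $1/2$ and is independent of $T$. This gives condition 1. Next, $s(P_j)\le a\cdot2C_0a+\mathbb E|U_j|\le3C_0a^2$, which gives condition 2.

The convolution of the law of $T$ with $\delta_{2a}-\delta_0$ differs from $\delta_a-\delta_{-a}$ by $4\pi_0$ in $\|\cdot\|_1$. The function $f_0$ is 1-Lipschitz. So the left-hand side of condition 3 is at most

$$
a/10+4\pi_0a+\mathbb E|U_1-U_0|\le0.14a+2C_0a^2 .
$$

For small $a$ this is below $\gamma a/4$, since $\gamma=e^{-a^2/2}$. $\square$

### C.5 Lower bound in Theorem 2 (Classical)

Theorem 1 gives the lower bound $\{\log(3+n)\}^{-1/2}$. For the term in $\varepsilon$, we construct two hypotheses under which the data have the same law. We leave the last $d-1$ error coordinates independent and Gaussian, so we may take $d=1$.

Use Lemma 4 with $f_N$ the density of $F_N$, and let $a=\tilde a=\tau/\omega$. Put

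$$
A_0=(1-a\|\psi\|_1)\delta_0+a|\psi|*\delta_a,\qquad A_1=A_0+a\,\Delta*\delta_a .
$$

For a small fixed $\tau$, these are probability measures that satisfy Lemma 5, which we apply with $B=\mathbf 1\{T>0\}$. We can also write $A_j=\frac34\delta_0+\frac14A_j'$ for probability measures $A_j'$.

Let $g=(A_1-A_0)*F_N$. By Lemma 4, $\|g\|_1\le\varepsilon/2$ if $\omega=C_1\{\log(3+1/\varepsilon)\}^{1/2}$ with $C_1$ large. We now absorb $g$ into the error laws while keeping them positive.

Writing $\zeta^\pm$ for positive and negative parts, consider the map

$$
\zeta\mapsto\tfrac43g-\tfrac13\big(A_0'*\zeta^+-A_1'*\zeta^-\big)
$$

on $L^1(\mathbb R)$. It is a contraction with factor $1/3$, because $|\zeta_1^+-\zeta_2^+|+|\zeta_1^--\zeta_2^-|=|\zeta_1-\zeta_2|$. Its fixed point satisfies $\|\zeta\|_1\le2\|g\|_1\le\varepsilon$ and

$$
A_0*\zeta^+-A_1*\zeta^-=g.\tag{8}
$$

Integrating (8) shows that $\zeta^+$ and $\zeta^-$ have a common mass $z\le\varepsilon/2$. Define

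$$
F^{(0)}=\frac{F_N+\zeta^+}{1+z},\qquad F^{(1)}=\frac{F_N+\zeta^-}{1+z}.
$$

Then $\operatorname{MMD}_{k_X}(F^{(j)},F_N)\le\|F^{(j)}-F_N\|_1\le\varepsilon$, and (8) says that $A_0*F^{(0)}=A_1*F^{(1)}$. So the pairs $(P_0,F^{(0)})$ and $(P_1,F^{(1)})$ generate the same law of $(W,B)$. Lemma 3 and Le Cam's argument give a lower bound of order $a\asymp\{\log(3+1/\varepsilon)\}^{-1/2}$. $\square$

### C.6 Lower bound in Theorem 3 (Berkson and Classical)

If $\varepsilon=0$ or $n<100$, the bound $n^{-1/2}$ suffices. Otherwise let $\pi_0=\lfloor n/100\rfloor/n$ and $a=c_3\varepsilon^{1/3}$, with $c_3>0$ small. Take $U_0=0$ and

$$
U_1\sim A_1=(1-1.05a)\,\delta_0+a\,\delta_{2a}+0.05a\,\delta_{-40a}.
$$

These satisfy the conditions of Lemma 5. The law $A_1$ has mean zero and second moment $84a^3$. By Taylor's theorem, $\operatorname{MMD}_{k_X}(A_1,\delta_0)\le84a^3\le\varepsilon$.

*Classical.* Let $B=\mathbf 1\{T>0\}$. Pair $P_0$ with error law $A_1$, and $P_1$ with error law $\delta_0$. In both cases an observation is distributed as $(T+U_1,B)$.

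*Berkson.* Place $\pi_0n$ design points at $a$ and the rest at $-a$, and let $B=\mathbf 1\{T+U_1>0\}$. Then $P_1$ is the target for error law $A_1$ and response $\mathbf 1\{X>0\}$. Likewise, $P_0$ is the target for error law $\delta_0$ and response probability $\Pr(x+U_1>0)$ at $X=x$. At each design point the two response laws agree.

In both models, Lemma 3 and Le Cam's argument give a lower bound of order $a$. $\square$

## D Remaining proofs

### D.1 Proof of Corollary 1

For binary responses, $L=\|\phi_Y(1)-\phi_Y(0)\|\,\ell$, where $m(x)$ is the probability of response 1.

(a) Let $P$ be any of the laws in Section C. Choose $t\in\mathbb R$ and $p\in[0,1]$ so that $m^*(x)=\mathbf 1\{x>t\}+p\mathbf 1\{x=t\}$ satisfies $\mathbb Em^*(X)=\mathbb EB$. We may then subtract $\phi_X(t)$ from $\phi_X(X)$ in the definition of $\ell$. This gives

$$
\ell(P,m^*)\le\mathbb E\big[|B-m^*||X-t|\big]=\mathbb E[(m^*-B)(X-t)]=\mathbb E[(m^*-B)X]\le\mathbb E[(\mathbf 1\{X>0\}-B)X]=s(P).
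$$

The function $m^*$ is a pointwise limit of logistic curves, so $\inf_\theta\ell(P,m_\theta)\le s(P)$. By Lemma 3 and its condition 2, the two excess losses sum to at least $\pi\gamma a/8$. For the pair that gives the term $n^{-1/2}$, we have $s(P_j)=0$. Le Cam's argument applies as before.

(b) Here $\mathcal H_Y=\mathbb R$, and the conditional mean operator of $m$ has norm $\|m\|_{\mathcal H_X}$. For each of the finitely many laws $P$ used in a lower bound, approximate $P(B=1\mid X=\cdot)$ in $L^1(P_X)$ by a continuous, compactly supported $g$ with values in $[0,1]$.

The function $g*\rho_t$ takes values in $[0,1]$, lies in $\mathcal H_X$, and tends to $g$ uniformly as $t\to0$. One such function for each $P$ gives a finite model with $\Lambda<\infty$ in which each $\inf_\theta\ell(P,m_\theta)$ is as small as we wish. $\square$

### D.2 Proof of Proposition 1

Under $P_0$, let $X$ be uniform on $\{-a,0\}$, with a sigmoid taking the values $1/4$ and $3/4$ at these points. Obtain $P_1$ by shifting $X$ by $a$. Both laws belong to model (3). Since $F_N^0$ has a density, the total variation distance between the two laws of the data tends to zero as $a\to0$, for fixed $n$.

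Let $H(u,u')$ be the $k_Y$-MMD between two equally weighted Gaussian mixtures with component variance $\sigma_E^2$. One has means $u,u'$ and the other has means $1/4,3/4$. Then $H$ is continuous, and vanishes only if $\{u,u'\}=\{1/4,3/4\}$.

If a sigmoid takes the values $u_1,u_2,u_3$ at $-a,0,a$, then replacing $\phi_X(X)$ by $\phi_X(0)$ gives

$$
L(P_0,Q_\theta)+L(P_1,Q_\theta)\ge H(u_1,u_2)+H(u_2,u_3)-4a .
$$

The two $H$ terms vanish together only if $u_1=u_3\ne u_2$. Their sum therefore has a positive minimum $2c_0$ on the compact set of monotone triples in $[0,1]^3$. Integrate against the minimum of the two laws of the data, and let $a\to0$. $\square$

### D.3 Proof of Proposition 2

This is the usual Fourier deconvolution argument. The map $P\mapsto\big(\xi\mapsto\mathbb E_P[e^{i\xi\cdot X}\phi_Y(Y)]\big)$ is an isometry from $\operatorname{MMD}_k$ into the $L^2(\mathcal N(0,I))$ space of functions with values in the complexification of $\mathcal H_Y$. The function

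$$
\xi\mapsto\frac1n\sum_{t=1}^n\frac{e^{i\xi\cdot w_t}\,\phi_Y(y_t)}{\widehat{F_N^0}(\xi)}
$$

is an unbiased estimate of the image of $P^0$. Its mean squared error is at most $n^{-1}\int|\widehat{F_N^0}|^{-2}\,d\mathcal N(0,I)$, and this integral is finite in both cases.

From a countable MMD-dense family of probability measures, let $P^\dagger$ be the first whose distance to the estimate is within $n^{-1/2}$ of the infimum. The triangle inequality gives the result. $\square$
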